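\documentclass[final,1p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\begin{frontmatter}

\title{Sharp $L^2$ orders of the Galerkin FE method on quasi-uniform meshes for
optimal control of Riesz space-fractional PDEs on a rectangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Galerkin finite element method with variational discretization for
box-constrained optimal control of the Riesz space-fractional equation of order
$1<\alpha<2$ on a rectangle, with quasi-uniform meshes and exact integration. Zhu proved
first-order convergence of the control when the state and costate lie in
$H_0^{1+\alpha/2}$. We show that the worst-case order under this hypothesis is exactly
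$3/2$, for every such mesh family and every fixed polynomial degree $k$. The cause is that
the elliptic projection loses exactly $(\alpha-1)/2$ orders in $L^2$. On the class
$W^{k+1,m}$, $m\ge2$, the full order $k+1$ holds if and only if $m\ge2/(2-\alpha)$.
Explicit examples show that the usual polynomial test problem is an isolated exception
which hides the loss.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{s1}

Finite element (FE) schemes for optimal control problems (OCPs) with a space-fractional
state equation are often analyzed and tested on the premise that the exact solution is
smooth. It is natural to ask how much accuracy this premise can deliver.

We answer the question for the problem
\begin{equation}\label{ocp}
 \min_{q\in\mathscr K}\ \frac12\|u-u_d\|_{L^2(\Omega)}^2+\frac\gamma2\|q\|_{L^2(\Omega)}^2,
 \qquad \mathscr K=\{q\in L^2(\Omega):v_1\le q\le v_2\},
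\end{equation}
under the state equation
\begin{equation}\label{state}
 Lu:=-\kappa_1\frac{\partial^\alpha u}{\partial|x|^\alpha}
     -\kappa_2\frac{\partial^\alpha u}{\partial|y|^\alpha}=g+q\quad\text{in }\Omega,
 \qquad u=0\quad\text{outside }\Omega.
\end{equation}
Here $1<\alpha<2$, $\kappa_1,\kappa_2,\gamma>0$, $v_1<v_2$, and the Riesz derivative
$\partial^\alpha/\partial|x|^\alpha$ has the symbol $-|\xi|^\alpha$. We take
$\Omega=(0,1)^2$, to which any rectangle is reduced by scaling. In \cite{Zhu}, Zhu combined
linear elements with the variational discretization of Hinze \cite{Hinze} and obtained
\begin{equation}\label{zhu}
 \|q-q_h\|_{L^2}+\|p-p_h\|_{H^{\alpha/2}}+\|u-u_h\|_{H^{\alpha/2}}\le Ch
\end{equation}
for $q\in H^1(\Omega)$ and $u,p\in H_0^{1+\alpha/2}(\Omega)$, where $p$ is the costate.
(Our sign in (\ref{state}) is the one that matches the coercive form used there.) For the
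last two terms, (\ref{zhu}) has the order of best approximation. For the control, best
approximation of $p$ would suggest the order $1+\alpha/2$.

The control error is governed by the $L^2$ error of the elliptic projection. In \cite{ER},
Ervin and Roop derived the order $r$ for $H^r$ solutions by assuming full regularity of the
dual problem. That assumption is now known to fail \cite{JLPR,WYZ,EHR}. For the symmetric
1D operator, Ervin et al.\ \cite{EHR} gained a factor $h^{1/2-\varepsilon}$ by duality.
For the integral fractional Laplacian of order $\alpha>1$, Borthagaray et al.\ \cite{BLN}
gained $h^{1/2}|\log h|$. The control estimates of D'Elia et al.\ \cite{DGO} and Ot\'arola
\cite{Ot} for that operator concern solutions with boundary singularities, and their order
on quasi-uniform meshes is at most one. Li and Wu \cite{LW} recently proved almost
$L^\infty$-stability of the corresponding projection, but only for $\alpha\le1$. As for lower bounds,
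\cite[Remark 3.11]{BLN} bounds the $L^2$ error from below by the squared energy error,
which is only $O(h^2)$ in the setting of (\ref{zhu}). To our knowledge, it has not been
decided whether smooth solutions really lose accuracy or whether only the duality proof does.

We show that the loss is real and determine it. For elements of any fixed degree $k\ge1$ on
quasi-uniform meshes, with exact integration, we prove the following.
\begin{itemize}
\item For $u,p\in H_0^r(\Omega)$ with $(\alpha+1)/2<r\le k+1$, the worst-case control error
on each sufficiently fine mesh is bounded above and below by multiples of
$h^{r-(\alpha-1)/2}$. Hence the control order in (\ref{zhu}) improves to $3/2$ and no further,
whatever $\alpha$ and $k$ are (Theorems \ref{upper} and \ref{lower}).
\item For $u,p\in W^{k+1,m}(\Omega)\cap H_0^1(\Omega)$ with $m\ge2$, the full order $k+1$ is
guaranteed if and only if $m\ge2/(2-\alpha)$ (Theorem \ref{upper} and Section \ref{s6}).
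\item Let $u$ and $p$ be proportional to the $\mu$-th power of the test solution of
\cite{Zhu}, as in Example 1, with $\alpha/2\le\mu<k+\alpha/2$. The control error is
$O(h^{\mu+1-\alpha/2})$. On any mesh sequence this bound is attained along a subsequence for all
$\mu$ outside a discrete set. The value $\mu=1$ used in \cite{Zhu} always belongs to
that set (Theorem \ref{family}).
\end{itemize}
The upper bound in the first item is a logarithm-free version of the known duality argument.
The main contributions are the lower bounds, the threshold and the examples.

Section \ref{s2} recalls the optimality condition and describes solutions near the boundary.
Section \ref{s3} presents the scheme and a weighted stability property. Upper and lower
bounds are proved in Sections \ref{s4} and \ref{s5}, and Section \ref{s6} treats the examples.

\section{Optimality condition and boundary behavior}\label{s2}

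Throughout, $s=\alpha/2\in(\frac12,1)$, $\|\cdot\|$ is the $L^2$ norm, $d$ is the distance to
$\partial\Omega$, and functions are extended by zero. As in \cite{Zhu}, $H_0^r(\Omega)$ is the
closure of $C_0^\infty(\Omega)$ in $H^r(\mathbb R^2)$. It consists of the elements of
$H^r(\mathbb R^2)$ supported in $\overline\Omega$. The same notation is used on $(0,1)$.

For functions of one variable write $v=v(x)$ and $\bar v=v(\bar x)$. The form of
$(-\partial^2)^s$ is
\[
 a(v,w)=\iint_{\mathbb R^2}(v-\bar v)(w-\bar w)\,d\nu,\qquad
 d\nu=\frac{c_s}{2}\,\frac{dx\,d\bar x}{|x-\bar x|^{1+2s}},\qquad [v]^2=a(v,v),
\]
with the usual constant $c_s>0$. Keeping only the pairs with one point to the left of $x_0$,
we get
\begin{equation}\label{hardy}
 [v]^2\ge\frac{c_s}{2s}\int_{x_0}^\infty\frac{v^2\,dx}{(x-x_0)^{2s}}
 \qquad\text{if }v=0\text{ on }(-\infty,x_0).
\end{equation}
Expanding the products gives
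\begin{equation}\label{comm}
 a(v,\phi w)-a(\phi v,w)=\iint(\phi-\bar\phi)\big\{(v-\bar v)\bar w-\bar v(w-\bar w)\big\}\,d\nu .
\end{equation}
On $V=H_0^s(\Omega)$, the form of $L$ is
\[
 \varLambda(v,w)=\kappa_1\int_0^1a\big(v(\cdot,y),w(\cdot,y)\big)\,dy
               +\kappa_2\int_0^1a\big(v(x,\cdot),w(x,\cdot)\big)\,dx ,
\]
and $\|v\|_E=\varLambda(v,v)^{1/2}$ is equivalent to the $H^s$ norm. Let $S=L^{-1}:V'\to V$.
We admit $g,u_d\in V'$, dropping the constant $\frac12\|u_d\|^2$ from (\ref{ocp}) if necessary.
The unique optimal triplet is characterized by
\begin{equation}\label{opt}
 u=S(g+q),\qquad p=S(u-u_d),\qquad q=P_{\mathscr K}(-p/\gamma),
\end{equation}
where $P_{\mathscr K}(t)=\max\{v_1,\min\{t,v_2\}\}$; see \cite{Zhu}. In particular, any
$u,p\in V$ are the optimal state and costate for the data
\begin{equation}\label{data}
 g=Lu-P_{\mathscr K}(-p/\gamma),\qquad u_d=u-Lp .
\end{equation}
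If $u,p\in H_0^{1+s}(\Omega)$, then $g,u_d\in L^2(\Omega)$ and $q\in H^1(\Omega)$, so all
hypotheses of (\ref{zhu}) hold.

Let $\mathcal D=S(L^2(\Omega))$. Fix $\zeta\in C_0^\infty(-\frac23,\frac23)$ with
$0\le\zeta\le1$, $\zeta=1$ on $[-\frac13,\frac13]$ and $\zeta(x)+\zeta(1-x)=1$ on $[0,1]$.
Put $\sigma(x)=x_+^s\zeta(x)$. The one-dimensional part of the next proof is the classical
Wiener--Hopf argument \cite{Eskin,Grubb}.

\begin{lemma}\label{reg}
Let $z\in\mathcal D$. The following statements hold, also with $x$ and $y$ interchanged.
\begin{itemize}
\item[(i)] $z=\tau_0(y)\sigma(x)+\tau_1(y)\sigma(1-x)+z_0$, where
\[
 \|\tau_0\|^2+\|\tau_1\|^2+\int_0^1\|z_0(\cdot,y)\|^2_{H^{2s}(\mathbb R)}\,dy\le C\|Lz\|^2 .
\]
The coefficients on the four sides form a function $\tau z\in L^2(\partial\Omega)$, which is
a.e.\ the limit of $z/d^s$ along the normal.
\item[(ii)] $z\in H_0^1(\Omega)$, $\|z\|_{H^1}\le C\|Lz\|$, and
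$\|\partial_xz(\cdot,\cdot+t)-\partial_xz\|\le C|t|^{2s-1}\|Lz\|$.
\item[(iii)] If $\phi\in C_0^\infty(\mathbb R^2)$, then $\phi z\in\mathcal D$ and
$\tau(\phi z)=\phi\,\tau z$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $A$ be the self-adjoint operator in $L^2(0,1)$ defined by $a$ on $H_0^s(0,1)$, and let
$v\in D(A)$. The commutator of $(-\partial^2)^s$ with a function in $C_0^\infty(\mathbb R)$ maps
$H^s$ to $L^2$. This follows from Young's inequality on the Fourier side, since $2s-1<s$ and
\[
 \big||\xi|^{2s}-|\eta|^{2s}\big|\le C|\xi-\eta|\big(|\eta|^{2s-1}+|\xi-\eta|^{2s-1}\big).
\]
Moreover, $(1+\xi^2)^s-|\xi|^{2s}$ is bounded. Hence $(1-\partial^2)^s(\zeta v)$ agrees on
$\mathbb R_+$ with some $F\in L^2(\mathbb R)$, and $\|F\|\le C\|Av\|$.

The multipliers $(1+\partial)^{\pm s}$ preserve support in $[0,\infty)$, and
$(1-\partial)^{\pm s}$ preserve support in $(-\infty,0]$. Thus $U=(1+\partial)^s(\zeta v)$
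vanishes on $\mathbb R_-$ and equals $(1-\partial)^{-s}F$ on $\mathbb R_+$. Consequently
\[
 \|U\|\le C[v],\qquad \|U\|_{H^s(\mathbb R_+)}\le C\|Av\| .
\]
As $\frac12<s<1$, the function $U_0=U-U(0+)e^{-x}\mathbf 1_{x>0}$ lies in $H^s(\mathbb R)$, and
\[
 \zeta v=\frac{U(0+)}{\Gamma(1+s)}\,x_+^se^{-x}+(1+\partial)^{-s}U_0 .
\]
Since $x_+^se^{-x}-\sigma\in H^2(\mathbb R)$, we obtain $\zeta v=\tau_0\sigma+v_0$ with
$|\tau_0|+\|v_0\|_{H^{2s}}\le C\|Av\|$. Since $1-s<\frac12$, we also have
$\|\zeta v\|_{H^1}\le C\|U\|_{H^{1-s}(\mathbb R)}\le C\|U\|_{H^{1-s}(\mathbb R_+)}$.
Interpolating, and treating the endpoint $1$ in the same way, we find
\begin{equation}\label{mult}
 \|v\|_{H^1}\le C\|Av\|^\theta\,[v]^{1-\theta},\qquad\theta=(1-s)/s .
\end{equation}

The operator $L=\kappa_1A_x+\kappa_2A_y$ is diagonal in the product eigenbasis of $A$. Therefore
$\mathcal D=D(A_x)\cap D(A_y)$ and
\[
 \|A_xz\|+\|A_yz\|+\|A_x^{1/2}A_y^{1/2}z\|\le C\|Lz\| .
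\]
Applying the one-dimensional results on each line gives (i), (iii) and the $H^1$ bound. The
description of $\tau z$ as a limit holds because $H^{2s}(\mathbb R)$ embeds in a H\"older space
of exponent larger than $s$. Finally, $w=z(\cdot,\cdot+t)-z$ satisfies
$\|A_xw\|\le2\|A_xz\|$ and $\|A_x^{1/2}w\|\le C|t|^s\|A_y^{1/2}A_x^{1/2}z\|$. Now (\ref{mult}),
H\"older's inequality in $y$ and $s(1-\theta)=2s-1$ give the last claim of (ii).
\end{proof}

A central role is played by the bubble
\[
 b(x,y)=16\,x(1-x)\,y(1-y).
\]
Getoor's formula \cite{Getoor} reads $A(x(1-x))^s=\Gamma(1+2s)$. Hence $b^s\in\mathcal D$, and
$\tau b^s$ is bounded, and is positive and smooth away from the corners. We also need a weak
form of Hopf's lemma, obtained by a standard barrier argument.

\begin{lemma}\label{hopf}
If $0\le\psi\in L^2(\Omega)$, $\psi\ne0$ and $z=S\psi$, then $z\ge0$, $\tau z\ge0$ and
$\tau z\neq0$.
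\end{lemma}
\begin{proof}
Since $a(v_+,v_-)\le0$, testing with $z_-$ gives $z\ge0$, and so $\tau z\ge0$. Let
$(\lambda_1,\varphi_1)$ be the first eigenpair of $A$, with $\varphi_1>0$. The function
$Z(x)=\int_0^1z(x,y)\varphi_1(y)\,dy$ is continuous, nonnegative and nonzero, and
$(\kappa_1A+\kappa_2\lambda_1)Z\ge0$.

Take a closed interval $I\subset(0,1)$ on which $Z>0$, and a nonzero smooth $\phi\ge0$ supported
in its interior. Outside $I$ we have $A\phi\le-c_s\int\phi$. So for large $R$ the function
$Y=(x(1-x))^s+R\phi$ satisfies $(\kappa_1A+\kappa_2\lambda_1)Y\le0$ outside $I$. Choose
$\varepsilon>0$ with $\varepsilon Y\le Z$ on $I$. Testing with $(\varepsilon Y-Z)_+$ gives
$\varepsilon Y\le Z$ on $(0,1)$. Hence
$\int_0^1\tau_0\varphi_1\,dy=\lim_{x\to0}Z(x)/x^s\ge\varepsilon$.
\end{proof}

\section{Fully discrete Galerkin FE scheme}\label{s3}

Fix $c_0>0$ and $k\ge1$. A \emph{mesh} is a conforming triangulation $\mathcal T_h$ of $\Omega$,
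$h\le1$, in which every triangle has diameter at most $h$ and contains a disc of radius $c_0h$.
The positive constants $c,C,h_0$ depend on the mesh only through $c_0$. Let
$\mathcal V_h\subset H_0^1(\Omega)$ be the Lagrange space of degree $k$, and let $\mathcal P_h$ be
the $\varLambda$-orthogonal projection onto it. Put $E=I-\mathcal P_h$ and $S_h=\mathcal P_hS$.
The operator $S_h$ is self-adjoint and uniformly bounded in $L^2(\Omega)$. The scheme is
\begin{equation}\label{scheme}
 u_h=S_h(g+q_h),\qquad p_h=S_h(u_h-u_d),\qquad q_h=P_{\mathscr K}(-p_h/\gamma),
\end{equation}
which for $k=1$ is that of \cite{Zhu}. Subtracting (\ref{scheme}) from (\ref{opt}) yields
\begin{equation}\label{erreq}
 u-u_h=Eu+S_h(q-q_h),\qquad p-p_h=Ep+S_h(u-u_h).
\end{equation}
The following reduction is standard \cite{Hinze}.

\begin{lemma}\label{reduce}
The total error $\mathcal E_h=\|q-q_h\|+\|p-p_h\|+\|u-u_h\|$ satisfies
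$\mathcal E_h\le C(\|Eu\|+\|Ep\|)$.
\end{lemma}
\begin{proof}
As $P_{\mathscr K}$ is nondecreasing and $1$-Lipschitz, (\ref{erreq}) gives
\[
 \gamma\|q-q_h\|^2\le-(p-p_h,q-q_h)=-(Ep+S_hEu,q-q_h)-\|S_h(q-q_h)\|^2 .
\]
This bounds $\|q-q_h\|$, and (\ref{erreq}) bounds the other two terms.
\end{proof}

Let $\Pi_h$ be the nodal interpolant and $J_h$ the Scott--Zhang operator \cite{SZ}. The latter
maps $H_0^1(\Omega)$ to $\mathcal V_h$ and reproduces polynomials of degree $k$. On each triangle
$K$, with patch $\Delta_K$, it satisfies
\begin{equation}\label{sz}
 \|v-J_hv\|_{L^2(K)}+h\|\nabla(v-J_hv)\|_{L^2(K)}\le Ch^j|v|_{H^j(\Delta_K)},
 \qquad1\le j\le k+1 .
\end{equation}
For a weight $w>0$ put $\tn{v}_w=\|wv\|+h\|w\nabla v\|$. We call $w$ \emph{admissible} if
$|\nabla w|\le w/h$. Sums, positive multiples and reciprocals of admissible weights are
admissible. Since $|\xi|^s\le h^{-s}(1+h|\xi|)$, every admissible $w$ satisfies
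\begin{equation}\label{inter}
 \|wv\|_E\le Ch^{-s}\tn{v}_w,\qquad v\in H_0^1(\Omega).
\end{equation}

From now on we fix $\beta$ with
\[
 s-\tfrac12<\beta<\tfrac s2 ,
\]
which is possible because $s<1$. Let $d_1,\dots,d_4$ be the distances to the four sides. The next
lemma adapts the classical technique of weighted norms and superapproximation \cite{NS,BS}.
Coercivity comes from the fact that the squared weight is superharmonic.

\begin{lemma}\label{stab}
There is $M\ge1$, independent of $h$, such that the weights $\rho_i=(M+d_i/h)^\beta$ satisfy
\[
 |\varLambda(v,Ew)|\le C\|\rho_i^{-1}v\|_E\,\|\rho_iw\|_E,\qquad v,w\in V,\quad i=1,\dots,4 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1.} Let $\omega=x_+^\beta$ and $v,w\in C_0^\infty(0,\infty)$. By homogeneity, for
$\bar x>0$,
\begin{equation}\label{homog}
 \int_{\mathbb R}\frac{(\omega-\bar\omega)^2\,dx}{|x-\bar x|^{1+2s}}=C\bar x^{2\beta-2s},\qquad
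 \int_{\bar x}^\infty\frac{(1-\bar\omega/\omega)^2\,dx}{|x-\bar x|^{1+2s}}=C\bar x^{-2s}.
\end{equation}
The identity $\omega v-\bar\omega\bar v=\omega(v-\bar v)+(\omega-\bar\omega)\bar v$, together with
(\ref{homog}) and (\ref{hardy}), shows that $[\omega v]^2$ is equivalent to
\[
 Q(v)=\iint\omega^2(v-\bar v)^2\,d\nu+\int_0^\infty v^2x^{2\beta-2s}\,dx .
\]
For $0\le\theta\le s$ we have $(-\partial^2)^sx_+^\theta=\ell(\theta)x^{\theta-2s}$ on
$\mathbb R_+$, where
\[
 \ell(\theta)=\frac{c_s}{2s}+c_s\,\mathrm{p.v.}\!\int_0^\infty\frac{1-t^\theta}{|1-t|^{1+2s}}\,dt .
\]
This function is concave, $\ell(0)>0$, and $\ell(s)=0$ because $x_+^s$ is $s$-harmonic on
$\mathbb R_+$ \cite{RS}. Thus $\ell(2\beta)>0$, and
\begin{align*}
 a(v,\omega^2v)&=\iint\omega^2(v-\bar v)^2\,d\nu
        +\frac12\iint(\omega^2-\bar\omega^2)(v^2-\bar v^2)\,d\nu\\
 &=\iint\omega^2(v-\bar v)^2\,d\nu+\frac{\ell(2\beta)}2\int_0^\infty v^2x^{2\beta-2s}\,dx
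 \ \ge\ c[\omega v]^2 .
\end{align*}

Next take $\phi=\omega$ in (\ref{comm}). The integrand is symmetric and vanishes unless
$x,\bar x>0$, so it suffices to integrate over $x>\bar x>0$. There it equals
\[
 \omega(v-\bar v)\cdot(1-\bar\omega/\omega)\bar w-(\omega-\bar\omega)\bar v\cdot(w-\bar w).
\]
By the Cauchy--Schwarz inequality, (\ref{homog}) and (\ref{hardy}), its integral is at most
$CQ(v)^{1/2}[w]$ in modulus. Hence $|a(v,\omega w)|\le C[\omega v][w]$.

\emph{Step 2.} By symmetry we may assume $d_i=x$. Now put $t=x+Mh$ and
$\omega=t^\beta=h^\beta\rho_i$. Step 1 applies on horizontal lines after a translation, and
$\omega$ is constant on vertical lines. By density,
\begin{equation}\label{wform}
 c\|\omega v\|_E^2\le\varLambda(v,\omega^2v),\qquad
 |\varLambda(v,w)|\le C\|\omega^{-1}v\|_E\|\omega w\|_E,\qquad v,w\in V .
\end{equation}
These constants, and those below, do not depend on $M$.

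Let $\chi=\mathcal P_hw$ and $\eta=\omega^2\chi-\Pi_h(\omega^2\chi)$. On a triangle $K$, the
function $t\ge h$ varies by at most a factor $2$, $|D^j\omega^2|\le C\omega^2t^{-j}$ and
$D^{k+1}\chi=0$. The Leibniz rule and inverse estimates give
\[
 \|\eta\|_{L^2(K)}+h\|\nabla\eta\|_{L^2(K)}\le Ch^{k+1}|\omega^2\chi|_{H^{k+1}(K)}
 \le Ch\|t^{-1}\omega^2\chi\|_{L^2(K)} .
\]
Using (\ref{inter}), $t\ge Mh$ and (\ref{hardy}), we obtain
\[
 \|\omega^{-1}\eta\|_E\le Ch^{1-s}\|t^{-1}\omega\chi\|\le CM^{s-1}\|t^{-s}\omega\chi\|
 \le CM^{s-1}\|\omega\chi\|_E .
\]
Galerkin orthogonality and (\ref{wform}) now give
\[
 c\|\omega\chi\|_E^2\le\varLambda(w,\omega^2\chi)+\varLambda(\chi-w,\eta)
 \le C\|\omega w\|_E\|\omega\chi\|_E+CM^{s-1}\|\omega\chi\|_E^2 .
\]
For large $M$ the last term is absorbed, so $\|\omega Ew\|_E\le C\|\omega w\|_E$. The second
inequality in (\ref{wform}) finishes the proof.
\end{proof}

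\section{Error estimates}\label{s4}

We first approximate dual solutions, keeping their boundary singularity separate.

\begin{lemma}\label{dual}
Let $z\in\mathcal D$, $0<\varepsilon\le1$ and $w=\min\{1,\varepsilon(1+d/h)^\beta\}$. Then
\[
 \tn{z-J_hz}_w\le C\big(h^{2s}\|Lz\|+\varepsilon h^{s+1/2}\|\tau z\|_{L^2(\partial\Omega)}\big).
\]
\end{lemma}
\begin{proof}
Extend $w$ to $\mathbb R^2$ by reading $d$ as the distance to the four lines that contain the
sides. A shift of length $O(h)$ changes $w$ by a bounded factor. Apply (\ref{sz}) with $j=1$ to
$z$ minus an affine function whose gradient is the mean of $\nabla z$ over $\Delta_K$. The square
of the right-hand side is then at most
\[
 C\int_{|\mathbf t|\le3h}\|\nabla z(\cdot+\mathbf t)-\nabla z\|_{L^2(\Delta_K)}^2\,d\mathbf t .
\]
Summing over $K$ with the weight, and splitting $\mathbf t$ into its components, we get
\[
 \tn{z-J_hz}_w\le Ch\sup_{|t|\le3h}\big(\|w\,\delta_t^x\nabla z\|+\|w\,\delta_t^y\nabla z\|\big),
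\]
where $\delta_t^x,\delta_t^y$ are the differences of step $t$ in $x$ and $y$.

By Lemma \ref{reg}(ii), the mixed terms $\delta_t^y\partial_xz$ and $\delta_t^x\partial_yz$ have
norm at most $Ch^{2s-1}\|Lz\|$. In $\delta_t^x\partial_xz$ insert the decomposition of Lemma
\ref{reg}(i). The part coming from $z_0$ has the same bound. For the singular part at $x=0$, use
$w\le\varepsilon(1+|x|/h)^\beta$ and
\[
 \int_{\mathbb R}\Big(1+\frac{|x|}h\Big)^{2\beta}|\delta^x_t\sigma'|^2dx
 \le C\int_0^{9h}x^{2s-2}dx+Ch^{2-2\beta}\int_h^\infty x^{2s-4+2\beta}dx\le Ch^{2s-1}.
\]
The other three sides are treated in the same way.
\end{proof}

Taking $\varepsilon=1$ and using (\ref{inter}), we obtain
\begin{equation}\label{energy}
 \|Ez\|_E\le C\big(h^s\|Lz\|+h^{1/2}\|\tau z\|_{L^2(\partial\Omega)}\big)\le Ch^{1/2}\|Lz\|,
 \qquad z\in\mathcal D .
\end{equation}
Since $\|Ev\|^2=\varLambda(Ev,ESEv)$, it follows that
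\begin{equation}\label{AN}
 \|Ev\|\le Ch^{1/2}\|Ev\|_E\quad(v\in V),\qquad \|Ez\|\le Ch\|Lz\|\quad(z\in\mathcal D).
\end{equation}
The next lemma confines the loss in (\ref{AN}) to the vicinity of the boundary.

\begin{lemma}\label{weighted}
Let $W=1+h^{1/2-s}(1+d/h)^{-\beta}$. Then $\|Ev\|\le C\tn{v-J_hv}_W$ for all $v\in H_0^1(\Omega)$.
\end{lemma}
\begin{proof}
Put $W_0=1$, $W_i=h^{1/2-s}\rho_i^{-1}$ for $1\le i\le4$, and $W_*=\sum_{i=0}^4W_i$. These weights
are admissible, and $W_*$ is equivalent to $W$. Let $z=SEv$, $e=z-J_hz$, $e_i=W_ie/W_*$ and
$\eta=v-J_hv$. Then
\[
 \|Ev\|^2=\varLambda(Ev,z)=\varLambda(\eta,Ee)=\sum_{i=0}^4\varLambda(\eta,Ee_i).
\]
Use the Cauchy--Schwarz inequality for $i=0$, Lemma \ref{stab} for $i\ge1$, and then
(\ref{inter}):
\[
 \|Ev\|^2\le C\sum_{i=0}^4\|W_i\eta\|_E\,\|e/W_*\|_E\le Ch^{-2s}\tn{\eta}_W\tn{e}_{1/W}.
\]
Lemma \ref{dual} with $\varepsilon=h^{s-1/2}$ gives $\tn{e}_{1/W}\le Ch^{2s}\|Ev\|$.
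\end{proof}

\begin{theorem}\label{upper}
Let $(q,p,u)$ solve (\ref{opt}) with $u,p\in H_0^1(\Omega)$, and let $(q_h,p_h,u_h)$ solve
(\ref{scheme}).
\begin{itemize}
\item[(i)] If $u,p\in H^r(\Omega)$ with $1\le r\le k+1$, then
\[
 \mathcal E_h\le Ch^{r-(\alpha-1)/2}\big(\|u\|_{H^r}+\|p\|_{H^r}\big).
\]
In particular, $\mathcal E_h\le Ch^{3/2}$ under the hypotheses of (\ref{zhu}).
\item[(ii)] If $u,p\in W^{k+1,m}(\Omega)$ with $2\le m\le\infty$, then
\[
 \mathcal E_h\le Ch^{\min\{k+1,\;k+2-\alpha/2-1/m\}}
 \big(\|u\|_{W^{k+1,m}}+\|p\|_{W^{k+1,m}}\big).
\]
The exponent equals $k+1$ when $m\ge2/(2-\alpha)$.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma \ref{reduce} it suffices to bound $\|Ev\|$ for $v=u,p$. From (\ref{inter}), (\ref{sz})
and interpolation we have $\|Ev\|_E\le Ch^{r-s}\|v\|_{H^r}$. Then (\ref{AN}) gives
\begin{equation}\label{ritzup}
 \|Ev\|\le Ch^{r-s+1/2}\|v\|_{H^r},
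\end{equation}
which proves (i).

For (ii) we may assume $m\le1/(1-s)$. Define $m^*$ by $1/m^*=1/2-1/m$, so that
$1/m^*\le s-\frac12<\beta$. Then
\[
 \|W\|_{L^{m^*}}\le1+Ch^{1/2-s+1/m^*}\le Ch^{1-s-1/m}.
\]
Lemma \ref{weighted} and (\ref{sz}) give $\|Ev\|\le Ch^{k+1}\|WD^{k+1}v\|$, and H\"older's
inequality concludes the proof.
\end{proof}

\section{Lower bounds}\label{s5}

Limits as $h\to0$ are taken along an arbitrary sequence of meshes. We first show that the
boundary term in (\ref{energy}) is necessary.

\begin{lemma}\label{enlow}
There is $c>0$ such that
$\liminf_{h\to0}h^{-1}\|Ez\|_E^2\ge c\|\tau z\|_{L^2(\partial\Omega)}^2$ for all $z\in\mathcal D$.
\end{lemma}
\begin{proof}
It suffices to treat the side $x=0$. Let $\Gamma_h\subset(0,1)$ be the union of the middle thirds
of the mesh edges on this side, and put $t=c_0^2h$. The triangle adjacent to such an edge has base
and height at least $2c_0h$ and diameter at most $h$. It therefore contains $[0,t]\times\{y\}$
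for every $y$ in the middle third of the edge. So $\mathcal P_hz(\cdot,y)$ is a polynomial of
degree at most $k$ on $[0,t]$ when $y\in\Gamma_h$.

The $L^2(0,t)$ distance from $x^s$ to these polynomials is $ct^{s+1/2}$ with $c>0$. Since $z_0$
vanishes for $x<0$, on a.e.\ horizontal line we have
\[
 \|z_0\|_{L^2(0,t)}\le t\|\partial_xz_0\|_{L^2(0,t)}
 \le t\|\delta^x_{-t}\partial_xz_0\|_{L^2(\mathbb R)}\le Ct^{2s}\|z_0\|_{H^{2s}(\mathbb R)} .
\]
By (\ref{hardy}) and Lemma \ref{reg}(i), for small $h$,
\[
 \|Ez\|_E\ge ct^{-s}\|Ez\|_{L^2((0,t)\times\Gamma_h)}
 \ge ct^{1/2}\|\tau_0\|_{L^2(\Gamma_h)}-Ct^s\|Lz\| .
\]
The claim follows because $s>\frac12$ and $\mathbf 1_{\Gamma_h}\to\frac13$ weakly-$*$ in
$L^\infty(0,1)$.
\end{proof}

The control may be fixed by the constraints near $\partial\Omega$, so we must show that the
boundary error reaches the interior. The next lemma excludes cancellation on every mesh.

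\begin{lemma}\label{positive}
Let $z\in\mathcal D$ with $\tau z\ge0$ and $\tau z\ne0$. There are $c,h_0>0$, depending on $z$,
such that $\varLambda(Eb^s,Ez)\ge ch$ on all meshes with $h\le h_0$.
\end{lemma}
\begin{proof}
Fix $\phi\in C_0^\infty(\mathbb R^2)$ and $v,w\in\mathcal D$. We claim that
\begin{equation}\label{move}
 \varLambda(E(\phi v),Ew)=\varLambda(Ev,E(\phi w))+O(h^{3/2}).
\end{equation}
By Galerkin orthogonality,
\[
 \varLambda(E(\phi v),Ew)=\varLambda(\phi Ev,Ew)+\varLambda(\eta,Ew),\qquad
 \eta=\phi\mathcal P_hv-\Pi_h(\phi\mathcal P_hv).
\]
An inverse estimate, (\ref{sz}) and (\ref{AN}) give
$\|\mathcal P_hv\|_{H^1}\le C\|v\|_{H^1}+Ch^{-1}\|Ev\|\le C$. By the Leibniz rule, inverse
estimates and (\ref{inter}), $\|\eta\|_E\le Ch^{2-s}\|\mathcal P_hv\|_{H^1}\le Ch$. Hence
$\varLambda(\eta,Ew)=O(h^{3/2})$ by (\ref{energy}). In the same way,
$\varLambda(Ev,E(\phi w))=\varLambda(Ev,\phi Ew)+O(h^{3/2})$. On each horizontal or vertical line,
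$\int(\phi-\bar\phi)^2|x-\bar x|^{-1-2s}dx\le C$. So (\ref{comm}), (\ref{energy}) and (\ref{AN})
give
\[
 |\varLambda(Ev,\phi Ew)-\varLambda(\phi Ev,Ew)|
 \le C\big(\|Ev\|_E\|Ew\|+\|Ev\|\,\|Ew\|_E\big)=O(h^{3/2}),
\]
and (\ref{move}) follows.

With $v=b^s$ and $w=\phi b^s$ in (\ref{move}), we obtain
\[
 \varLambda(Eb^s,Ez)=\|E(\phi b^s)\|_E^2+\varLambda\big(Eb^s,E(z-\phi^2b^s)\big)+O(h^{3/2}).
\]
Lemma \ref{enlow} and the first inequality in (\ref{energy}) then give
\[
 \liminf_{h\to0}h^{-1}\varLambda(Eb^s,Ez)\ge c\int_{\partial\Omega}\phi^2(\tau b^s)^2
 -C\|\tau z-\phi^2\tau b^s\|_{L^2(\partial\Omega)},
\]
where $c$ and $C$ are independent of $\phi$.

Approximate $(\tau z)^{1/2}$ in $L^4(\partial\Omega)$ by smooth functions that vanish near the
corners. Divide them by $(\tau b^s)^{1/2}$ and extend them to
$\phi_n\in C_0^\infty(\mathbb R^2)$. Then $\phi_n^2\tau b^s\to\tau z$ in $L^2(\partial\Omega)$, so
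the lower limit is at least $c\int_{\partial\Omega}\tau z\,\tau b^s>0$. This number does not
depend on the sequence of meshes, which proves the lemma.
\end{proof}

Fix a disc $\Omega_0$ with closure in $\Omega$ and a nonzero $f\in C_0^\infty(\Omega_0)$ with
$f\ge0$. Define the linear functional
\[
 F_h(v)=(Ev,\,f+2S_hf),\qquad v\in V .
\]
By (\ref{AN}),
\begin{equation}\label{Fup}
 |F_h(v)|\le C\|Ev\|\le Ch^{1/2}\|v\|_E .
\end{equation}
By Lemma \ref{hopf}, applied twice, $z=S(f+2Sf)$ satisfies the hypotheses of Lemma
\ref{positive}. Together with (\ref{AN}), this gives for $h\le h_0$
\begin{equation}\label{Flow}
 F_h(b^s)=\varLambda(Eb^s,Ez)-2(Eb^s,ESf)\ge ch .
\end{equation}

\begin{lemma}\label{detect}
Let $R,\varrho>0$. Suppose that the solution of (\ref{opt}) satisfies $u=2p$,
\[
 \|p\|_{L^\infty}+\|p\|_{H^1}+h^{-1}\|Ep\|\le R,\qquad
 v_1+\varrho\le-p/\gamma\le v_2-\varrho\quad\text{in }\Omega_0 .
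\]
Then $|F_h(p)|+\|p-p_h\|_{L^2(\Omega_0)}\le C\|q-q_h\|$, where $C$ depends on $p$ only through
$R$ and $\varrho$.
\end{lemma}
\begin{proof}
Lemma \ref{reduce} gives $\|p-p_h\|\le Ch$. If $\tilde p$ is the elementwise mean of $p$, an
inverse estimate gives
\[
 \|p_h\|_{L^\infty}\le\|\tilde p\|_{L^\infty}+Ch^{-1}\|p_h-\tilde p\|\le C .
\]
Hence $|q-q_h|\ge\min\{|p-p_h|/\gamma,\varrho\}\ge c|p-p_h|$ in $\Omega_0$. By (\ref{erreq}),
\[
 F_h(p)=(p-p_h,f)-(q-q_h,S_h^2f),
\]
and the claim follows.
\end{proof}

\begin{theorem}\label{lower}
Let $(\alpha+1)/2<r\le k+1$ and $r'=r-(\alpha-1)/2$. There are $c,C,h_0>0$ with the following
properties.
\begin{itemize}
\item[(i)] On every mesh with $h\le h_0$,
\[
 ch^{r'}\le\sup_{0\ne v\in H_0^r(\Omega)}\frac{\|v-\mathcal P_hv\|}{\|v\|_{H^r}}\le Ch^{r'} .
\]
\item[(ii)] For every mesh with $h\le h_0$ there are data $g,u_d$ such that
$u,p\in C_0^\infty(\Omega)$, $\|u\|_{H^r}+\|p\|_{H^r}\le C$ and $\|q-q_h\|\ge ch^{r'}$.
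\item[(iii)] For every sequence of meshes with $h_n\to0$ and all positive $\varepsilon_n\to0$,
there are fixed data such that $u,p\in H_0^r(\Omega)$ and
\[
 \limsup_{n\to\infty}\frac{\|q-q_{h_n}\|}{\varepsilon_nh_n^{r'}}=\infty .
\]
\end{itemize}
For $r=1+\alpha/2$ we have $r'=3/2$, the data lie in $L^2(\Omega)$, and all hypotheses of
(\ref{zhu}) hold.
\end{theorem}
\begin{proof}
We cut off $b^s$ at a distance from the boundary that is a small multiple of $h$. Let
$X=(4x(1-x))^s$. For $\delta=1,\frac12,\frac14,\dots$ put
\[
 X_\delta=X\,\big\{1-\zeta(x/\delta)-\zeta((1-x)/\delta)\big\},\qquad
 B_\delta=X_\delta(x)X_\delta(y)\in C_0^\infty(\Omega).
\]
Note that $X_1=0$. The function $X_{\delta/2}-X_\delta$ is smooth, its support has length
$O(\delta)$, and its $j$-th derivative is $O(\delta^{s-j})$. By interpolation,
\begin{equation}\label{dyadic}
 \|X_{\delta/2}-X_\delta\|_{H^t(\mathbb R)}\le C\delta^{s+1/2-t},\qquad0\le t\le k+1 .
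\end{equation}
Summing the geometric series for $t=r>s+\frac12$ and for $t=s$, we get
\[
 \|B_\delta\|_{H^r}\le C\delta^{s+1/2-r},\qquad\|b^s-B_\delta\|_E\le C\delta^{1/2},\qquad
 |B_\delta|\le1 .
\]
By (\ref{Fup}) and (\ref{Flow}), $F_h(B_\delta)\ge ch-C(h\delta)^{1/2}$. Take
$\delta\in(\varepsilon h/2,\varepsilon h]$ with a small fixed $\varepsilon$. Then
$v^h=h^{r-s-1/2}B_\delta$ satisfies
\begin{equation}\label{vh}
 \|v^h\|_{H^r}\le C,\qquad\|v^h\|_{L^\infty}\le h^{r-s-1/2},\qquad F_h(v^h)\ge ch^{r'} .
\end{equation}
With (\ref{Fup}) and (\ref{ritzup}), this proves (i).

Choose $p^0\in C_0^\infty(\Omega)$ with $-p^0/\gamma=(v_1+v_2)/2$ in $\Omega_0$. By (\ref{vh}), one
of the functions $p=p^0\pm v^h$ satisfies $|F_h(p)|\ge ch^{r'}$. Put $u=2p$ and define the data by
(\ref{data}). Since $r>1$ and $r'>1$, (\ref{ritzup}) and (\ref{vh}) show that Lemma \ref{detect}
applies for small $h$, with fixed $R$ and $\varrho=(v_2-v_1)/4$. This proves (ii).

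By (\ref{vh}), the functionals $F_{h_n}/(\varepsilon_nh_n^{r'})$ are not uniformly bounded on
$H_0^r(\Omega)$. The Banach--Steinhaus theorem provides $v\in H_0^r(\Omega)\subset L^\infty(\Omega)$
on which they are unbounded. Scale $v$ so that $\|v\|_{L^\infty}\le\gamma(v_2-v_1)/4$. The
functionals are unbounded on one of $p=p^0\pm v$, and Lemma \ref{detect} with $u=2p$ gives (iii).
\end{proof}

Part (i) shows that the estimate $\|v-\mathcal P_hv\|\le Ch^r\|v\|_{H^r}$ is itself false for
$L$, even for $v\in C_0^\infty(\Omega)$.

\section{Illustrative example}\label{s6}

The data in Theorem \ref{lower} depend on the meshes. We now show that the loss also occurs in
an explicit family of problems which contains the test problem of \cite{Zhu}.\\

\noindent\textbf{Example 1.} Let $\kappa_1=\kappa_2=\gamma=1$, $v_1=-3$ and $v_2=-0.1$. For
$s\le\mu<k+s$ put
\[
 u=\tfrac58\,b^\mu,\qquad p=\tfrac5{16}\,b^\mu,\qquad q=\max\{-3,\min\{-p,-0.1\}\},
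\]
with $g,u_d\in V'$ given by (\ref{data}). The choice $\mu=1$ is Example 1 of \cite{Zhu}. For every
$\mu$, the control is constant near $\partial\Omega$.\\

The idea is to let $\mu$ be complex and to carry the lower bound (\ref{Flow}) from $\mu=s$ to other
exponents by analyticity. We extend $E$ and $F_h$ complex-linearly. Let $\mathcal U\subset\mathbb C$
be the open disc whose diameter is the interval $(\frac s2+\frac14,\,k+s)$.

\begin{lemma}\label{power}
We have $\|Eb^\mu\|\le Ch^{\operatorname{Re}\mu+1-s}$, uniformly for $\mu\in\mathcal U$.
\end{lemma}
\begin{proof}
Write $\mu'=\operatorname{Re}\mu$, so that $\frac12<\frac s2+\frac14<\mu'<k+s$. In $\Omega$ we have
$|D^jb^\mu|\le Cb^{\mu'}d^{-j}\le Cd^{\mu'-j}$ for $0\le j\le k+1$. In particular,
$b^\mu\in H_0^1(\Omega)$. We estimate $\tn{b^\mu-J_hb^\mu}_W^2$ by (\ref{sz}).

On triangles that meet $\{d\le3h\}$ we take $j=1$. They contribute at most
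\[
 Ch^{1-2s}\,h^2\int_0^{5h}t^{2\mu'-2}\,dt\le Ch^{2\mu'+2-2s}.
\]
On the other triangles we take $j=k+1$. For $t\ge h$ we have
$h^{2k+2}t^{2\mu'-2k-2}\le h^{2\mu'}(h/t)^{2-2s}$. So these triangles contribute at most
\[
 Ch^{2\mu'}\int_h^1\Big\{1+h^{1-2s}\Big(\frac ht\Big)^{2\beta}\Big\}\Big(\frac ht\Big)^{2-2s}dt
 \le Ch^{2\mu'+2-2s},
\]
because $2-2s<1<2-2s+2\beta$. Lemma \ref{weighted} completes the proof.
\end{proof}

\begin{theorem}\label{family}
Consider Example 1 and fix $\mu_*\in(s,k+s)$. There are $c,C,h_0>0$ and an integer $N$ with the
following property. For every mesh with $h\le h_0$ there are $\mu_1,\dots,\mu_N\in[0,k+1]$ such that
\begin{equation}\label{twosided}
 c\,h^{\mu+1-\alpha/2}\prod_{j=1}^N|\mu-\mu_j|\ \le\ \|q-q_h\|\ \le\ Ch^{\mu+1-\alpha/2}
 \qquad\text{for all }\mu\in[s,\mu_*].
\end{equation}
Moreover, the following holds along any sequence of meshes with $h_n\to0$.
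\begin{itemize}
\item[(i)] For all but at most $N$ values of $\mu\in[s,\mu_*]$,
\[
 0<\limsup_{n\to\infty}h_n^{-(\mu+1-\alpha/2)}\|q-q_{h_n}\|<\infty .
\]
\item[(ii)] If $h_n$ tends to zero at least geometrically, then for a.e.\ $\mu\in[s,k+s)$,
\[
 \lim_{n\to\infty}\frac{\log\|q-q_{h_n}\|}{\log h_n}=\mu+1-\frac\alpha2 .
\]
\item[(iii)] The integers $\mu=1,\dots,k$ are always exceptional, since for them
$\|q-q_h\|\le Ch^{k+1}$. For $k=\mu=1$ and small $h$, we have $ch^2\le\|q-q_h\|\le Ch^2$.
\end{itemize}
\end{theorem}
\begin{proof}
The upper bound in (\ref{twosided}) follows from Lemmas \ref{reduce} and \ref{power}. For the lower
bound, choose $\Omega_0\subset\{b^{k+1}>\frac12\}$. There $\frac5{32}\le p\le\frac5{16}$, and
$\|Ep\|\le Ch$ by Lemma \ref{power}. So Lemma \ref{detect} applies uniformly in $\mu\in[s,\mu_*]$
and gives
\[
 \|q-q_h\|\ge ch^{\mu+1-s}|G_h(\mu)|,\qquad G_h(\mu):=h^{s-1-\mu}F_h(b^\mu).
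\]
The map $\mu\mapsto b^\mu$ is holomorphic from $\mathcal U$ into $H_0^1(\Omega)$, so $G_h$ is
holomorphic. By (\ref{Fup}), Lemma \ref{power} and (\ref{Flow}),
\[
 |G_h|\le C_1\quad\text{in }\mathcal U,\qquad G_h(s)\ge c_1>0,
\]
with constants independent of the mesh.

We now use the classical minimum modulus argument \cite{Levin}. Let $\Phi$ map the unit disc
conformally onto $\mathcal U$ with $\Phi(0)=s$. Choose $r_1<r_2<1$ with
$\Phi^{-1}([s,\mu_*])\subset\{|\xi|\le r_1\}$. By Jensen's formula, $G=G_h\circ\Phi$ has at most
$N=\lceil\log(C_1/c_1)/\log(1/r_2)\rceil$ zeros $\xi_j$ in $|\xi|<r_2$, counted with multiplicity.
Write
\[
 G(\xi)=H(\xi)\prod_j\frac{r_2(\xi-\xi_j)}{r_2^2-\overline{\xi_j}\,\xi}.
\]
In $|\xi|<r_2$, the function $H$ has no zeros, $|H|\le C_1$ and $|H(0)|\ge c_1$. Harnack's
inequality for $\log(C_1/|H|)$ gives $|H|\ge c$ for $|\xi|\le r_1$. Since $\Phi$ is Lipschitz on
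$|\xi|\le r_2$, we obtain
\[
 |G_h(\mu)|\ge c\prod_j|\mu-\operatorname{Re}\Phi(\xi_j)|,\qquad\mu\in[s,\mu_*].
\]
Put $\mu_j=\operatorname{Re}\Phi(\xi_j)$, and add points $\mu_j=0$ until there are $N$ of them. This
proves (\ref{twosided}).

For (i), pass to a subsequence along which $(\mu_1,\dots,\mu_N)$ converges, and exclude the $N$
limits. For (ii), the Borel--Cantelli lemma shows that a.e.\ $\mu\in[s,\mu_*]$ satisfies
$\min_j|\mu-\mu_j|\ge n^{-2}$ on the $n$-th mesh for all large $n$. The product in (\ref{twosided})
is then at least $n^{-2N}\ge c|\log h_n|^{-2N}$. It remains to let $\mu_*$ tend to $k+s$ along a
sequence.

If $\mu$ is an integer, then $u$ and $p$ are polynomials in $\Omega$, and Theorem \ref{upper}(ii)
gives the upper bound in (iii). Let $k=\mu=1$. On horizontal segments in $\Omega_0$, $p$ is quadratic
with $|\partial_x^2p|\ge c$. Each triangle contains an axis-parallel square of side $c_0h$, on which
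$p_h$ is affine. Hence $\|p-p_h\|_{L^2(\Omega_0)}\ge ch^2$ for small $h$, and Lemma \ref{detect} gives
the lower bound.
\end{proof}

We close with three consequences. First, the analogue of (\ref{dyadic}) with $\mu$ in place of $s$
shows that $b^\mu\in H_0^r(\Omega)$ when $r<\mu+\frac12$ and $r\le k+1$. So for
$s+\frac12<\mu<s+1$, Example 1 satisfies all hypotheses of (\ref{zhu}). Its orders $\mu+1-s$ fill
the interval $(\frac32,2)$, apart from a discrete set.

Second, $b^\mu\in W^{k+1,m}(\Omega)$ when $\mu>k+1-1/m$. If $2\le m<2/(2-\alpha)$, then
$k+1-1/m<k+s$, and we can let $\mu$ decrease to $k+1-1/m$ through non-exceptional values. Hence the
exponent $k+2-\alpha/2-1/m$ in Theorem \ref{upper}(ii) cannot be increased, and the threshold
$m=2/(2-\alpha)$ is exact.

Third, with linear elements the test problem of \cite{Zhu} has control order exactly $2$. The values
$1.28$ and $1.31$ reported there for $\alpha=1.3$ on three coarse meshes are thus not the asymptotic
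order of the exactly integrated scheme. On any given mesh sequence, all $\mu\ne1$ sufficiently close
to $1$ have order $\mu+1-\alpha/2$ in the sense of Theorem \ref{family}(i), and this is close to
$2-\alpha/2$. The polynomial solution is therefore an isolated exception. We have not determined
whether non-integer exceptional exponents can occur.

\end{document}
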